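# SINGULAR PRICES AND INDETERMINACY: GENERIC DUAL SOLUTIONS UNDER SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slater's condition guarantees optimal dual prices, but in infinite dimensions these prices may have singular components. We ask what such a component measures. Let the constraint space of a convex program be $L_\infty$ over a σ-finite measure or, more generally, a σ-order complete Riesz space with order unit on which σ-order continuous functionals are order continuous. Assume that the value function is finite at Slater right-hand sides and satisfies a mild measurability condition. We prove that, at all Slater right-hand sides outside a σ-porous set, the optimal prices share one countably additive component, and the diameter of the set of optimal prices is *exactly twice* the norm of the singular component of any one of them. At these right-hand sides, a countably additive optimal price exists if and only if the optimal price is unique. For Borel programs in $L_\infty$ over a separable measure, the singular mass is then the gap between the marginal cost of tightening a typical set of constraints and the marginal saving from relaxing it. Examples show that the hypotheses cannot be dropped and that the exceptional set need not be Haar null.

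**Key words.** Infinite dimensional optimization, Lagrange multipliers, Riesz spaces, generic uniqueness

**AMS subject classifications.** 46N10, 90C46, 90C31, 46A40

## 1. Introduction.

A finite dimensional convex program has a unique optimal price vector at almost every right-hand side where Slater's condition holds and the value is finite. This justifies speaking of *the* marginal value of a constraint.

Two difficulties arise in infinite dimensions. The first is that prices can be singular. Martin, Ryan and Stern [14] show that, in a broad class of infinite dimensional Riesz spaces, the interior point required by Slater's condition forces the existence of singular dual functionals. They call this the *Slater conundrum*. The second is that prices can be nonunique at every right-hand side, since a continuous convex function on $\ell_\infty$ or $L_\infty$ may be nowhere Gâteaux differentiable [15].

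We ask how these difficulties are related. Under the assumptions stated below, they generically coincide and are measured by the same number.

### 1.1. Motivation.

**Example 1.1.** Let $\lambda$ be Lebesgue measure on $[0,1]$. A demand $b\in L_\infty$ is met by a constant supply $z$ and a limited reserve $x$:

$$\inf\Big\{z+\tfrac12\int x\,d\lambda \;:\; z+x\ge b,\quad z\in\mathbb R,\quad x\in L_\infty,\quad 0\le x\le1\Big\}.$$

The dual maximizes $\psi(b)-\|(\psi-\lambda/2)^+\|$ over positive functionals with $\psi(1)=1$. Write $\psi=h\lambda+\omega$ with $\omega$ singular, and put $\beta=\operatorname{ess\,sup}b$. The dual objective becomes

$$\beta-1+\int\big[(b-\beta+1)h-(h-\tfrac12)^+\big]\,d\lambda-\omega(\beta-b).$$

Suppose that $\{b=\beta\}$ and $\{b=\beta-1\}$ are null sets. Pointwise maximization determines $h=\frac12 1_{\{b>\beta-1\}}$. The component $\omega$ can be any positive singular functional with $\omega(\beta-b)=0$ and mass $m=1-\int h\,d\lambda\ge\frac12$.

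Choose disjoint sets $A_n$ of positive measure with $b>\beta-1/n$ on $A_n$. Weak\* cluster points of the densities $m1_{A_n}/\lambda(A_n)$, along even and along odd $n$, give two disjoint choices of $\omega$. So the set of optimal prices has diameter $2m$.

Some right-hand sides behave differently. At $b=0$, every $\psi\ge\lambda/2$ of mass one is optimal, and neither $h$ nor the singular mass is determined. ◁

### 1.2. Our Contributions.

Let $S(b)$ be the set of optimal prices at a Slater right-hand side $b$ with finite value. Write $\psi=\psi_c+\psi_s$ for the decomposition into countably additive and singular components. Our main result, Theorem 3.7, states that outside a σ-porous set of right-hand sides,

$$\psi_c\text{ is the same for all }\psi\in S(b),\qquad \operatorname{diam}S(b)=2\|\psi_s\|\ \text{ for all }\psi\in S(b).\tag{1.1}$$

It assumes that the constraint space is σ-order complete with an order unit, and that its σ-order continuous functionals are order continuous. It also assumes that the program is *tame*, a measurability condition given in Definition 2.2. It needs no strict convexity, smoothness or primal attainment.

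The proof has two halves, each valid in greater generality.

First, Theorem 3.2 shows that the order continuous component of the optimal price is generically unique whenever the constraint space is complete in its order unit norm. Tameness is not needed. In $L_\infty$ over a probability measure, the densities along *every* maximizing dual sequence then converge in measure to the same limit, even when no optimal price lies in $L_1$.

Second, Theorem 3.6 proves $2\|\psi_s\|\le\operatorname{diam}S(b)$ at *every* Slater right-hand side of a tame program. It covers both classes of spaces in the main theorem of [14]: those that are σ-order complete and those with the projection property. In this setting a unique optimal price has no singular component.

For Borel programs in $L_\infty$ over a separable measure, Theorem 4.1 turns (1.1) into a formula for marginal values. It also shows that the number of optimal prices is generically either one or at least $2^{\mathfrak c}$, where $\mathfrak c$ is the cardinality of the continuum.

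### 1.3. Literature Review.

Rockafellar and Wets [18], Ponstein [16], and Martin, Ryan and Stern [14] give structural conditions under which singular multipliers can be discarded. We describe the optimal dual set when they may be unavoidable.

Generic uniqueness of subgradients goes back to Mazur for separable spaces and to Asplund [2] for spaces with a strictly convex dual norm; see [15]. Porous exceptional sets appear in Preiss and Zajíček [17] and Zajíček [21]. Lemma 3.1 is a version of their argument, and our use of it follows Asplund's idea of testing subgradients against a strictly convex function. The resulting uniqueness theorems fail in $\ell_\infty$ and $L_\infty[0,1]$. Giles, Kenderov, Moors and Sciffer [6] obtain generic Fréchet differentiability on certain dual spaces when subgradients in the predual exist on a residual set. This corresponds to singular mass zero. Theorem 3.2 allows any singular mass. Its uniqueness assertion is easy in $\ell_\infty$, where countably many directional derivatives determine $\psi_c$. That argument is unavailable in $L_\infty[0,1]$. Deriving strong modes of convergence from strict convexity is also a classical technique; see Visintin [19].

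In utility maximization, strict convexity of the dual objective makes the countably additive component unique; see Cvitanić, Schachermayer and Wang [4]. Hugonnier, Kramkov and Schachermayer [8] characterize uniqueness of all marginal prices by the martingale property of the dual optimizer. Larsen, Soner and Žitković [12] compute intervals of marginal prices from finitely additive dual solutions. These are the closest precedents for (1.1) that we know, and they rely on the structure of that model.

Theorem 3.6 also has precedents. Christensen [3] proved that finitely additive measures with suitable Baire measurability are countably additive. Delbaen [5] showed that Gâteaux derivatives of monetary utilities with the Fatou property lie in $L_1$. Thus the qualitative consequence for a unique price is essentially known. Kalenda, Pfitzner and Spurný [10], improving on Godefroy, Kalton and Li [7], proved an inequality with the same constant 2 for the weak\* cluster points of a bounded sequence in an L-embedded space. For positive sequences in $L_1$, theirs is the case $v(b)=\limsup_k\int g_kb\,d\mu$, at $b=0$, of Theorem 3.6. Our optimal prices need not be limits of nearly optimal countably additive prices. To our knowledge, Theorem 3.2 and the identity (1.1) are new.

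Section 2 sets up the framework. Section 3 proves (1.1), and Section 4 interprets it in $L_\infty$. The appendices contain the counterexamples.

## 2. Optimization in Riesz Spaces.

### 2.1. Riesz Spaces.

Throughout, $Y$ is an Archimedean Riesz space with order unit $e$ and norm $\|y\|=\inf\{t>0:|y|\le te\}$. Its order dual $Y^\sim$ equals its norm dual, and $\|\psi\|=|\psi|(e)$.

The order continuous and the σ-order continuous functionals form bands $Y_o^\sim\subseteq Y_c^\sim$. Following [14], we call members of $Y_c^\sim$ *countably additive* and functionals disjoint from $Y_c^\sim$ *singular*. The components of $\psi$ in $Y_o^\sim$ and $Y_c^\sim$ are $\psi_o$ and $\psi_c$, and $\psi_s=\psi-\psi_c$.

We use the following standard facts. For (F1)–(F3), see [1, Chapters 1 and 4] and [13]. For (F4), see [20].

**(F1)** If $Y$ is σ-order complete, it is norm complete. If it is norm complete, it can be identified with $C(K)$ for a compact Hausdorff space $K$, with $e=1$. Then $Y^\sim$ is the space of Radon measures on $K$, in which every norm closed ideal is a band.

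**(F2)** For $0\le\mu\in Y_o^\sim$, let $N_\mu=\{y:\mu(|y|)=0\}$ and $C_\mu=N_\mu^d$. The elements of $N_\mu\oplus C_\mu$ between $0$ and $e$ form an upward directed set with supremum $e$. By Nakano's theorem, disjoint positive order continuous functionals $\mu,\nu$ satisfy $C_\mu\perp C_\nu$.

**(F3)** For $\psi\ge0$, we have $\psi_c(e)=\inf\{\sup_n\psi(x_n):0\le x_n\uparrow e\}$.

**(F4)** If $Y=L_\infty(\mu)$ for a probability measure $\mu$, then $Y_o^\sim=Y_c^\sim=L_1(\mu)$. Every positive singular functional is carried by sets of arbitrarily small measure.

A nonzero σ-finite measure is equivalent to a probability measure, so (F4) covers the σ-finite case, including $\ell_\infty$.

A set $E\subseteq Y$ is *porous* if there is $c>0$ such that, for every $b\in E$ and $r>0$, some open ball of radius $cr$ with center at distance at most $r$ from $b$ misses $E$. A countable union of porous sets is *σ-porous*. Porous sets are nowhere dense. So when $Y$ is norm complete, the complement of a σ-porous set contains a dense $G_\delta$ set.

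### 2.2. Lagrangian Duality.

Let $\Omega$ be a nonempty convex subset of a vector space. Let $f:\Omega\to\mathbb R$ and $G:\Omega\to Y$ be convex. For $b\in Y$, consider

$$v(b)=\inf\{f(x):G(x)+b\le0,\ x\in\Omega\}.\tag{CP}$$

The *Slater right-hand sides* form the nonempty open convex set

$$U=\{b:G(x)+b\le-\varepsilon e\text{ for some }x\in\Omega\text{ and }\varepsilon>0\}.$$

We assume throughout that $v$ is finite on $U$.

Put $L(\psi)=\inf_{x\in\Omega}[f(x)+\psi(G(x))]$. The dual problem maximizes $L(\psi)+\psi(b)$ over $\psi\ge0$. For $b\in U$ and $\eta\ge0$, let

$$S_\eta(b)=\{\psi\ge0:L(\psi)+\psi(b)\ge v(b)-\eta\},\qquad S(b)=S_0(b).$$

A sequence of positive functionals $\psi^k$ is *maximizing at $b$* if $L(\psi^k)+\psi^k(b)\to v(b)$. We write $v'(b;y)$ for the one-sided directional derivative. The next lemma collects standard facts.

**Lemma 2.1.** *Let $b\in U$.*

*(i) The set $S(b)$ is nonempty and equals $\partial v(b)$. Moreover, $v'(b;y)=\max_{\psi\in S(b)}\psi(y)$.*

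*(ii) Each $S_\eta(b)$ is convex and weak\* compact. Maximizing sequences are bounded, and their weak\* cluster points lie in $S(b)$.*

*(iii) If $\psi\in S_\eta(b)$, $b'\in U$ and $\varphi\in S(b')$, then $(\varphi-\psi)(b'-b)\ge-\eta$.*

*(iv) If $b_k\to b$, $\eta_k\to0$ and $\psi^k\in S_{\eta_k}(b_k)$, then $(\psi^k)$ is maximizing at $b$.*

*Proof.* The function $v$ is convex and increasing. It is locally bounded above on $U$, hence continuous there. By weak duality, each $\psi\in S_\eta(b)$ satisfies

$$v(b')\ge v(b)+\psi(b'-b)-\eta\qquad(b'\in Y).\tag{2.1}$$

This gives $S(b)\subseteq\partial v(b)$. Adding two such inequalities gives (iii).

Conversely, any $\psi\in\partial v(b)$ is positive because $v$ is increasing. It also satisfies $f(x)\ge v(-G(x))\ge v(b)-\psi(G(x)+b)$ for all $x\in\Omega$. Hence $\psi\in S(b)$. The rest of (i) holds at any continuity point of a convex function.

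Taking $b'=b+te$ in (2.1), with $t>0$ small, gives

$$\|\psi\|\le\frac{v(b+te)-v(b)+\eta}{t}.$$

Since $L$ is concave and weak\* upper semicontinuous, (ii) follows. The same estimate bounds the sequence in (iv), and

$$L(\psi^k)+\psi^k(b)\ge v(b_k)-\eta_k-\|\psi^k\|\,\|b_k-b\|\to v(b).\qquad\square$$

### 2.3. Tame Programs.

In this subsection, $Y$ is σ-order complete or has the projection property. A *partition of $e$* is a sequence of pairwise disjoint positive vectors $e_n$ with supremum $e$. Under either hypothesis, $e_A=\sup_{n\in A}e_n$ exists for every $A\subseteq\mathbb N$, with $e_\emptyset=0$. It is the projection of $e$ onto the band generated by $\{e_n:n\in A\}$. Put $u_A=2e_A-e$.

**Definition 2.2.** The program (CP) is *tame* if, for every partition of $e$, every $b\in U$ and all sufficiently small $t>0$, the function $A\mapsto v(b+tu_A)$ has the Baire property on $2^{\mathbb N}$.

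Call a probability measure $\mu$ *separable* if $L_1(\mu)$ is separable. Its measure algebra $\mathbb A$ is then a Polish space under $d(A,B)=\mu(A\triangle B)$. For $A\in\mathbb A$, write $s_A=2\cdot1_A-1$.

A *Borel program* is a program with $Y=L_\infty(\mu)$, for a separable probability measure $\mu$, such that $\Omega$ has a standard Borel structure making $f$ and all the maps $x\mapsto\int G(x)g\,d\mu$, $g\in L_1(\mu)$, Borel. This includes continuous data on a closed convex subset of a separable Banach space. It also includes weak\* Borel data on the dual of a separable Banach space, as in Example 1.1.

**Proposition 2.3.** *(i) A Borel program is tame. Moreover, $A\mapsto v(b+ts_A)$ has the Baire property on $\mathbb A$ for all $b$ and $t$.*

*(ii) A program is tame if, at every $b\in U$, restricting the dual to $Y_c^\sim$ creates no duality gap.*

*Proof.* (i) Let $(g_j)$ be dense in $L_1(\mu)^+$. The conditions

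$$f(x)<c,\qquad\int(G(x)+b+ts_A)g_j\,d\mu\le0\quad\text{for all }j$$

define a Borel subset of $\Omega\times\mathbb A$. Its projection $\{A:v(b+ts_A)<c\}$ is analytic. So is the preimage of this projection under the continuous map $2^{\mathbb N}\to\mathbb A$ induced by a partition. Analytic sets have the Baire property [11, Theorem 21.6].

(ii) For $0\le\psi\in Y_c^\sim$, the map $A\mapsto\psi(e_A)=\sum_{n\in A}\psi(e_n)$ is continuous. For small $t$, the function $A\mapsto v(b+tu_A)$ is therefore a supremum of continuous functions. □

## 3. Singular Prices and Indeterminacy.

### 3.1. Generic uniqueness of the order continuous component.

The first lemma says that, generically, if one optimal price lies in a given weak\* closed convex set, then all nearly optimal prices lie close to that set.

**Lemma 3.1.** *Let $F\subseteq Y^\sim$ be convex and weak\* closed. There is a σ-porous set $E_F$ with the following property. If $b\in U\setminus E_F$ and $S(b)\cap F\ne\emptyset$, then $\operatorname{dist}(\psi^k,F)\to0$ for every sequence $(\psi^k)$ maximizing at $b$.*

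*Proof.* Let $B^*$ be the closed unit ball of $Y^\sim$. For $j\in\mathbb N$, let $E_j$ consist of those $b\in U$ such that

- $S_1(b)\subseteq jB^*$ and $S(b)\cap F\ne\emptyset$;
- for every $\eta>0$, some $\psi\in S_\eta(b)$ has $\operatorname{dist}(\psi,F)>1/j$.

Every point at which the conclusion fails belongs to some $E_j$. We show that $E_j$ is porous.

Fix $b\in E_j$ and $r>0$. Choose $\psi$ as above for $\eta=\min\{1,r/(2j)\}$. Separating $\psi$ from the weak\* closed convex set $F+j^{-1}B^*$ gives a unit vector $y\in Y$ with $\psi(y)>\varphi(y)+1/j$ for all $\varphi\in F$.

Suppose that $b'=b+ry+w\in E_j$, and take $\varphi\in S(b')\cap F$. By Lemma 2.1(iii),

$$-\frac r{2j}\le(\varphi-\psi)(ry+w)\le-\frac rj+2j\|w\|.$$

So the open ball with center $b+ry$ and radius $r/(4j^2)$ misses $E_j$. □

The map $\psi\mapsto\psi_o$ is usually not weak\* continuous, and $Y_o^\sim$ need not be separable. Nevertheless, countably many applications of Lemma 3.1 suffice to control it.

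**Theorem 3.2.** *Let $Y$ be norm complete. There is a σ-porous set $E$ such that, for each $b\in U\setminus E$, there exist $0\le\rho\in Y_o^\sim$ and $m\ge0$ with the following properties.*

*(i) Every $\psi\in S(b)$ satisfies $\psi_o=\rho$ and $\|\psi-\rho\|=m$.*

*(ii) Every sequence $(\psi^k)$ maximizing at $b$ satisfies*

$$\big\||\psi^k-\rho|\wedge\nu\big\|\to0\quad\text{for all }0\le\nu\in Y_o^\sim,\qquad\|\psi^k-\rho\|\to m.$$

*Proof.* Identify $Y$ with $C(K)$. Choose a maximal family $(\mu_i)_{i\in I}$ of pairwise disjoint nonzero positive elements of $Y_o^\sim$. By maximality, it generates the band $Y_o^\sim$. By (F2), the open sets

$$V_i=\bigcup_{y\in C_{\mu_i}}\{y\ne0\}$$

are pairwise disjoint. Order continuity and (F2) also give

$$\mu_i(e)=\sup\{\mu_i(y):y\in C_{\mu_i},\ 0\le y\le e\}\le\mu_i(V_i).$$

So $\mu_i$ is carried by $V_i$. For rational $q>0$, define

$$H_q(\psi)=\sum_{i\in I}(\psi-q\mu_i)^+(V_i).$$

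By regularity, the $i$th term is the supremum of $(\psi-q\mu_i)(y)$ over continuous $y$ with $0\le y\le1_{V_i}$. Thus each term, and $H_q$ itself, is convex and weak\* lower semicontinuous. Since the $V_i$ are disjoint,

$$0\le H_q(\psi)\le\|\psi\|,\qquad|H_q(\psi)-H_q(\varphi)|\le\|\psi-\varphi\|.$$

Let $\mathcal H$ consist of the functions $H_q$ and the function $\psi\mapsto\psi(e)$. Let $E$ be the union of the sets $E_F$ from Lemma 3.1 over all $F=\{H\le r\}$ with $H\in\mathcal H$ and rational $r>0$. Fix $b\in U\setminus E$, a price $\psi\in S(b)$, and a maximizing sequence $(\psi^k)$.

**Claim 1.** *For every $H\in\mathcal H$, we have $H(\psi^k)\to H(\psi)$.*

*Proof of Claim 1.* Apply Lemma 3.1 for each rational $r>H(\psi)$. Since $H$ is Lipschitz, we obtain $\limsup H(\psi^k)\le H(\psi)$. This holds for every choice of the price and the sequence. Taking constant sequences shows that $H$ is constant on $S(b)$. Lower semicontinuity and Lemma 2.1(ii) now give $\liminf H(\psi^k)\ge H(\psi)$. †

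Fix $i\in I$. Take the Lebesgue decompositions $\psi=h\mu_i+\omega$ and $\psi^k=h_k\mu_i+\omega_k$ of measures on $K$, where $\omega$ and $\omega_k$ are positive and disjoint from $\mu_i$.

**Claim 2.** *The densities $h_k$ converge to $h$ in $\mu_i$-measure.*

*Proof of Claim 2.* By concavity of $L$, the sequence $(\psi^k+\psi)/2$ is also maximizing. Claim 1 therefore gives

$$H_q(\psi^k)+H_q(\psi)-2H_q\big((\psi^k+\psi)/2\big)\to0.\tag{3.1}$$

By convexity, each index in $I$ contributes a nonnegative amount to this expression. Also,

$$(\psi-q\mu_i)^+(V_i)=\int(h-q)^+d\mu_i+\omega(V_i),$$

and similarly for the other two measures. The terms involving $\omega$ and $\omega_k$ cancel in (3.1). Hence $\int d_q(h_k,h)\,d\mu_i\to0$, where

$$d_q(s,t)=(s-q)^++(t-q)^+-(s+t-2q)^+.$$

This function equals $\min\{|s-q|,|t-q|\}$ when $q$ lies between $s$ and $t$, and is zero otherwise.

By a diagonal argument, every subsequence has a further subsequence along which $d_q(h_k,h)\to0$ almost everywhere, for all rational $q>0$ simultaneously. At such a point, no rational number lies strictly between $h$ and a cluster value of $(h_k)$ in $[0,\infty]$. So $h_k\to h$ almost everywhere along the further subsequence, which proves the claim. †

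Put $\rho=\psi_o$ and $m=\psi(e)-\rho(e)$. Since $\psi-\rho$ is disjoint from $\mu_i$, the $\mu_i$-density of $\rho$ is also $h$. By Claim 2,

$$\big\||\psi^k-\rho|\wedge\mu_i\big\|=\int\min\{|h_k-h|,1\}\,d\mu_i\to0.$$

The functionals $\nu$ with $\||\psi^k-\rho|\wedge|\nu|\|\to0$ form a norm closed ideal, hence a band by (F1). This band contains every $\mu_i$, so it contains $Y_o^\sim$.

In particular, $(\rho-\psi^k)^+\le|\psi^k-\rho|\wedge\rho$ tends to zero in norm. Claim 1 gives $\psi^k(e)\to\psi(e)$, and therefore

$$\|\psi^k-\rho\|=(\psi^k-\rho)(e)+2\|(\rho-\psi^k)^+\|\to m.$$

This proves (ii). Applying (ii) to a constant sequence $\varphi\in S(b)$ shows that $\varphi-\rho$ is disjoint from $Y_o^\sim$ and has norm $m$. This is (i). □

### 3.2. Singular components force indeterminacy.

We begin in $L_\infty(\mu)$, where $\mu$ is a separable probability measure with measure algebra $\mathbb A$.

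**Lemma 3.3.** *Every comeager subset of $\mathbb A$ contains a pairwise disjoint sequence.*

*Proof.* The pairwise disjoint sequences form a nonempty closed subset $P$ of $\mathbb A^{\mathbb N}$. Let $O\subseteq\mathbb A$ be open and dense, and fix $n$. The set $\{(A_j)\in P:A_n\in O\}$ is open in $P$.

It is also dense. Given a sequence in $P$, replace $A_n$ by a nearby $A'\in O$ and every other $A_j$ by $A_j\setminus A'$. No coordinate moves by more than $d(A_n,A')$. The result follows from the Baire category theorem in $P$. □

The next proposition says that, in a typical direction, a measurable support function values singular mass as highly as it possibly can.

**Proposition 3.4.** *Let $S$ be a nonempty bounded set of positive functionals on $L_\infty(\mu)$, and put $p(A)=\sup_{\psi\in S}\psi(s_A)$. If $p$ has the Baire property on $\mathbb A$, then for a comeager set of $A$,*

$$p(A)=\sup_{\psi\in S}\big[\psi_c(s_A)+\|\psi_s\|\big].\tag{3.2}$$

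*Proof.* The inequality $\le$ holds for every $A$. Since $p$ has the Baire property, its restriction to some comeager set $D$ is continuous [11, Theorem 8.38]. Fix $A\in D$, $\psi\in S$ and $\varepsilon>0$. Choose $\delta>0$ such that

$$p(C)\le p(A)+\varepsilon\quad\text{whenever }C\in D\text{ and }d(C,A)<2\delta.$$

By (F4), $\psi_s$ is carried by a set $Z$ with $\mu(Z)<\delta$. Put $B=A\cup Z$. Then $s_B\ge s_A$, and $s_B=1$ on $Z$. Hence

$$\psi(s_B)\ge\psi_c(s_A)+\|\psi_s\|.\tag{3.3}$$

The set $B$ need not belong to $D$, so we approximate $s_B$ by averages. The map $C\mapsto B\triangle C$ is an isometry of $\mathbb A$ onto itself. Lemma 3.3 thus gives pairwise disjoint sets $C_j$ with $B\triangle C_j\in D$. After discarding finitely many, we may assume $\mu(C_j)<\delta$ for all $j$. Consequently $\psi(s_{B\triangle C_j})\le p(A)+\varepsilon$.

By disjointness,

$$\Big\|s_B-\frac1k\sum_{j=1}^ks_{B\triangle C_j}\Big\|_\infty\le\frac2k.$$

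Letting $k\to\infty$ gives $\psi(s_B)\le p(A)+\varepsilon$. Combine this with (3.3) and let $\varepsilon\to0$. □

To transfer this result to a Riesz space, we need a partition that detects almost all of the singular mass.

**Lemma 3.5.** *Let $Y$ be σ-order complete or have the projection property. For $\psi\ge0$ and $\varepsilon\in(0,1)$, there is a partition $(e_n)$ of $e$ with*

$$\sum_n\psi(e_n)\le\frac{\psi_c(e)+\varepsilon}{1-\varepsilon}.$$

*Proof.* By (F3), choose $0\le x_n\uparrow e$ with $\psi(x_n)\le\psi_c(e)+\varepsilon$. Either hypothesis implies the principal projection property [13, Theorem 25.1]. Let $p_n$ be the projection of $e$ onto the band generated by $(x_n-(1-\varepsilon)e)^+$. The sequence $(p_n)$ increases, and

$$(1-\varepsilon)p_n\le x_n,\qquad\varepsilon(e-p_n)\le e-x_n.$$

The second inequality gives $p_n\uparrow e$. Set $p_0=0$ and $e_n=p_n-p_{n-1}$. The first inequality gives the required bound. □

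**Theorem 3.6.** *Let $Y$ be σ-order complete or have the projection property, and let (CP) be tame. Then, for every $b\in U$ and every $\psi\in S(b)$,*

$$2\|\psi_s\|\le\operatorname{diam}S(b).$$

*Proof.* Fix a partition $(e_n)$ of $e$. For $\varphi\in S(b)$, the finitely additive measure $A\mapsto\varphi(e_A)$ defines a positive functional $\tilde\varphi$ on $\ell_\infty$. It satisfies

$$\tilde\varphi(s_A)=\varphi(u_A),\qquad\|\tilde\varphi_s\|=\varphi(e)-\sum_n\varphi(e_n).$$

Regard $\ell_\infty$ as $L_\infty(\mu)$ with $\mu(\{n\})=2^{-n}$, so that $\mathbb A=2^{\mathbb N}$. By Lemma 2.1(i),

$$p(A):=\sup_{\varphi\in S(b)}\tilde\varphi(s_A)=\lim_{k\to\infty}k\,[v(b+u_A/k)-v(b)].$$

Tameness implies that $p$ has the Baire property. Complementation is a homeomorphism of $2^{\mathbb N}$, so we can choose $A$ such that (3.2) holds at both $A$ and $A^c$. Since $u_{A^c}=-u_A$ and $\|u_A\|\le1$,

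$$\operatorname{diam}S(b)\ge p(A)+p(A^c)\ge2\|\tilde\psi_s\|=2\Big(\psi(e)-\sum_n\psi(e_n)\Big).$$

Choose the partition as in Lemma 3.5 and let $\varepsilon\to0$. □

### 3.3. The main theorem.

**Theorem 3.7.** *Let $Y$ be σ-order complete with $Y_c^\sim=Y_o^\sim$, and let (CP) be tame. For all $b\in U$ outside a σ-porous set, the optimal prices have the same countably additive component, and*

$$\operatorname{diam}S(b)=2\|\psi_s\|\qquad\text{for every }\psi\in S(b).$$

*At each such $b$, the following are equivalent:*

*(a) some optimal price is countably additive;*

*(b) the optimal price is unique;*

*(c) $v$ is Fréchet differentiable at $b$.*

*Proof.* By (F1), Theorem 3.2 applies. Take $b\in U\setminus E$, with $\rho$ and $m$ as in that theorem. Every $\psi\in S(b)$ has $\psi_c=\rho$ and $\|\psi_s\|=m$. So $\operatorname{diam}S(b)\le2m$, and Theorem 3.6 gives the reverse inequality. In particular, (a) and (b) are each equivalent to $m=0$.

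Condition (c) implies (b) because $S(b)=\partial v(b)$. Conversely, suppose $m=0$. Let $b_k\to b$ and choose $\psi^k\in S(b_k)$. Lemma 2.1(iv) and Theorem 3.2(ii) give $\|\psi^k-\rho\|\to0$. Hence

$$0\le v(b_k)-v(b)-\rho(b_k-b)\le(\psi^k-\rho)(b_k-b)=o(\|b_k-b\|).\qquad\square$$

**Remark 3.8.** In the terminology of [14, Section 4], condition (a) says that the Slater conundrum is resolved for the given instance. Under the hypotheses of Theorem 3.7, uniqueness of the optimal price is therefore generically necessary and sufficient for a resolution. ◁

## 4. Interpreting Singular Prices.

Individual singular functionals are hard to describe. For a Borel program, however, their effect on typical marginal values generically reduces to one number.

**Theorem 4.1.** *Let (CP) be a Borel program in $L_\infty(\mu)$. For every $b\in U$ outside a σ-porous set, there are $h\in L_1(\mu)^+$ and $m\ge0$ with the following properties.*

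*(i) Every optimal price is the sum of $h\mu$ and a positive singular functional of norm $m$. Along every maximizing sequence, the densities of the countably additive components converge to $h$ in measure.*

*(ii) For a comeager set of $A\in\mathbb A$,*

$$v'(b;1_A)=\int_Ah\,d\mu+m,\qquad-v'(b;-1_A)=\int_Ah\,d\mu.\tag{4.1}$$

*(iii) If $m>0$, there are $2^{\mathfrak c}$ optimal prices with pairwise disjoint singular components.*

*(iv) The functional $h\mu$ is the greatest lower bound of $S(b)$ in $Y^\sim$.*

*Proof.* Part (i) follows from Theorem 3.2, with $\nu=\mu$, and (F4).

By Proposition 2.3(i), the function $A\mapsto v'(b;s_A)$ is a pointwise limit of functions with the Baire property. Proposition 3.4 thus gives a comeager set $D$ on which

$$\max_{\psi\in S(b)}\psi(s_A)=\int hs_A\,d\mu+m.$$

For $A\in D$, a maximizer satisfies $\psi_s(s_A)=m$, so its singular component is carried by $A$. If both $A$ and $A^c$ belong to $D$, then $\psi_s(1_A)$ has maximum $m$ and minimum $0$ on $S(b)$. Lemma 2.1(i) gives (ii).

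For (iii), use Lemma 3.3 to choose disjoint sets $A_n\in D$. Choose $\psi^n\in S(b)$ whose singular component is carried by $A_n$. For an ultrafilter $\mathcal U$ on $\mathbb N$, let $\psi^{\mathcal U}\in S(b)$ be the weak\* limit of $(\psi^n)$ along $\mathcal U$. By (i), its singular component is

$$\psi^{\mathcal U}-h\mu=\lim_{\mathcal U}\psi^n_s.$$

This functional is carried by $\bigcup_{n\in J}A_n$ for every $J\in\mathcal U$. Distinct ultrafilters contain disjoint sets, so they give disjoint singular components. There are $2^{\mathfrak c}$ ultrafilters on $\mathbb N$.

Part (iv) follows from (i) when $m=0$, and from (i) and (iii) otherwise. □

Formula (4.1) gives both components an economic meaning. Relaxing a typical set of constraints saves the integral of the ordinary shadow price $h$ over that set. Tightening the same set costs this integral plus a fixed premium $m$, however small the set is.

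## Appendix A. Tameness and Completeness.

**Example A.1.** Let $\Omega=Y$ and $G(x)=-x$, and let $f=\varphi$ be a nonzero positive singular functional. Then $v=\varphi$ and $S(b)=\{\varphi\}$ for every $b$. So the inequality in Theorem 3.6 and the identity in Theorem 3.7 fail everywhere.

With $Y=\ell_\infty$, this shows that tameness cannot be dropped.

Now take $Y=C[0,1]$ and $\varphi(x)=x(0)$. This functional is singular by (F3), since $\min\{nt,1\}\uparrow e$ in $C[0,1]$. The space has the countable sup property, so $Y_c^\sim=Y_o^\sim$. Every partition of $e$ has a single nonzero term, so the condition in Definition 2.2 holds trivially. Thus norm completeness cannot replace σ-order completeness. ◁

## Appendix B. Comparison with Haar Null Sets.

A subset of a Banach space is *Haar null*, or *shy* [9], if it lies in a Borel set whose translates are all null for some compactly supported probability measure. A set that contains a translate of every compact set is not Haar null.

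**Example B.1.** In $Y=L_\infty[0,1]$, consider the Borel program

$$v(b)=\inf\Big\{\int x\,d\lambda:x\in C[0,1],\ x\ge b\text{ a.e.}\Big\}.$$

Here $U=Y$. The dual maximizes $\psi(b)$ over positive functionals that agree with $\lambda$ on $C[0,1]$. We show that the set of $b$ at which $\psi_c$ is nonunique is not Haar null.

Call a compact set $Q\subseteq[0,1]$ *admissible* for $b$ if some representative of $b$ has a continuous restriction to $Q$ and is at most $\min_Qb$ outside $Q$. We count the empty set as admissible. We first show that each admissible $Q$ yields an optimal price with $\psi_c=1_Q\lambda$.

For each dyadic interval $I$ of length $2^{-n}$, put $\beta_I=\operatorname{ess\,sup}_Ib$. Choose $A_I\subseteq I$ with $0<\lambda(A_I)\le4^{-n}$ and $b>\beta_I-1/n$ on $A_I$. Set

$$g_n=1_Q+\sum_{\lambda(I)=2^{-n}}\frac{\lambda(I\setminus Q)}{\lambda(A_I)}1_{A_I}.$$

Since $\int_Ig_n\,d\lambda=\lambda(I)$, every weak\* cluster point $\psi$ of $(g_n\lambda)$ is dual feasible. Admissibility and uniform continuity give $b\ge\beta_I-o(1)$ on $I\cap Q$, uniformly in $I$. Therefore

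$$\int bg_n\,d\lambda\ge\sum_{\lambda(I)=2^{-n}}\beta_I\lambda(I)-o(1)\ge v(b)-o(1).$$

The last step holds because a step function has continuous majorants with arbitrarily close integrals. So $\psi$ is optimal.

For every $N$, the functional $\psi-1_Q\lambda$ is carried by the union of the sets $A_I$ with $\lambda(I)\le2^{-N}$. This union has measure at most $2^{1-N}$. Hence $\psi_c=1_Q\lambda$.

Now let $\mathcal K\subseteq L_\infty$ be compact and bounded in norm by $R$. Apply Lusin's theorem to a countable dense subset of $\mathcal K$. This gives a compact set $Q$ of positive measure on which all members of that subset are continuous. Replace $Q$ by the support of $1_Q\lambda$. By uniform approximation, every $z\in\mathcal K$ then has a representative whose restriction to $Q$ is continuous.

For every $z\in\mathcal K$, both $Q$ and $\emptyset$ are admissible for $2R1_Q+z$. So the countably additive component is nonunique throughout $2R1_Q+\mathcal K$. ◁

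## Appendix C. Bounded Borel Functions.

We show that the hypothesis $Y_c^\sim=Y_o^\sim$ cannot be dropped from Theorem 3.7. Let $Y$ be the space of bounded Borel functions on $T=\{0,1\}^{\mathbb N}$. It is σ-order complete, and $Y_c^\sim$ is the space of finite signed Borel measures.

Let $\mathcal C_n$ be the family of cylinders of length $n\ge0$. For a finite positive Borel measure $\nu$, put

$$a_n(\nu)=\sum_{C\in\mathcal C_n}\nu(C)^2,\qquad\mathcal I(\nu)=\sum_{n\ge0}a_n(\nu),\qquad J_b(\nu)=\int b\,d\nu-\mathcal I(\nu).$$

Take $\Omega=Y$, $G(x)=-x$ and $f(x)=\sup_\nu J_x(\nu)$. The function $f$ is nonnegative, increasing and convex. It is finite because $\mathcal I(\nu)\ge\nu(T)^2$. Hence $v=f$ and $U=Y$.

Since $L(\nu)\ge-\mathcal I(\nu)$, every sequence maximizing $J_b$ is maximizing at $b$. The program is therefore tame by Proposition 2.3(ii). The open set $\{v>0\}$ contains $e$, as a small multiple of the uniform measure shows.

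**Proposition C.1.** *For a comeager set of $b$ in $\{v>0\}$, the set $S(b)$ contains a countably additive price $\nu$ and a price $\psi$ with $\psi_c\ne\nu$. Both assertions of (1.1) fail at every such $b$.*

*Proof.* **Step 1: $J_b$ generically attains its supremum.** Let $O_n$ consist of those $b$ for which there are $\delta>0$, a compact set $Q$ and $g\in C(T)$ such that

$$|b-g|<1/n\text{ on }Q,\qquad\nu(T\setminus Q)<1/n\ \text{ whenever }J_b(\nu)>v(b)-\delta.$$

We show that $O_n$ has dense interior. Fix $b_0$ and $\varepsilon>0$. There is $R$ such that $\nu(T)\le R$ whenever $\|b-b_0\|\le\varepsilon+1$ and $J_b(\nu)\ge-1$. In particular, $v$ is $R$-Lipschitz on this ball.

Choose $0<\delta<1/n$ with $(3+2R)\delta<\varepsilon/n$, and choose $\nu_0$ with $J_{b_0}(\nu_0)>v(b_0)-\delta$. The theorems of Lusin and Tietze give a compact set $Q$ and $g\in C(T)$ with $b_0=g$ on $Q$ and $\varepsilon\nu_0(T\setminus Q)<\delta$. Put $b_1=b_0-\varepsilon1_{T\setminus Q}$. Then $v(b_1)>v(b_0)-2\delta$.

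If $\|b-b_1\|<\delta$ and $J_b(\nu)>v(b)-\delta$, then

$$v(b_0)-\varepsilon\nu(T\setminus Q)\ge J_{b_1}(\nu)>v(b_1)-(1+2R)\delta>v(b_0)-(3+2R)\delta.$$

So $\nu(T\setminus Q)<1/n$. Thus $O_n$ contains a ball around $b_1$, and $\|b_1-b_0\|\le\varepsilon$.

Let $b\in\bigcap_nO_n$, and let $(\nu_k)$ maximize $J_b$. Passing to a subsequence, assume that it converges against $C(T)$ to a measure $\nu$. Cylinders are clopen, so $\mathcal I(\nu)\le\liminf\mathcal I(\nu_k)$.

For each $n$, take $Q$ and $g$ from the definition of $O_n$, and truncate $g$ so that $\|g\|\le\|b\|$. The open set $T\setminus Q$ has measure at most $1/n$ under $\nu_k$ for large $k$, hence also under $\nu$. It follows that

$$\limsup_k\Big|\int b\,d\nu_k-\int b\,d\nu\Big|\le\frac{2(\nu(T)+2\|b\|)}n.$$

Since $n$ is arbitrary, $J_b(\nu)=v(b)$. Thus $\nu\in S(b)$, and $\nu\ne0$ when $v(b)>0$.

**Step 2: a second optimal price.** Assume $v(b)>0$. Fix $k$ and put $p=2^{-k}$. Let $W_n$ be a random function that is constant on each cylinder in $\mathcal C_n$. Independently on these cylinders, let it equal $1/p$ with probability $p$, and $0$ otherwise. Then $\mathbb E\int bW_n\,d\nu=\int b\,d\nu$, and

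$$\mathbb E\,a_j(W_n\nu)=\begin{cases}a_j(\nu)+(p^{-1}-1)a_n(\nu),&j<n,\\ p^{-1}a_j(\nu),&j\ge n.\end{cases}$$

The sequence $(a_n(\nu))$ is nonincreasing and summable, so $na_n(\nu)\to0$. Hence $\mathbb E\,J_b(W_n\nu)\to v(b)$ as $n\to\infty$. Also, $\mathbb E\,\nu(\{W_n>0\})=p\,\nu(T)$.

For large $n$, some outcome therefore gives a measure $\nu^k=W_n\nu$, carried by $Z_k=\{W_n>0\}$, such that

$$[v(b)-J_b(\nu^k)]+\nu(Z_k)\le2^{-k}(1+\nu(T)).$$

Both terms on the left are nonnegative. So $(\nu^k)$ is maximizing and has a weak\* cluster point $\psi\in S(b)$. For every $N$, this price is carried by $\bigcup_{k\ge N}Z_k$. By countable additivity, $\psi_c$ is carried by $\limsup_kZ_k$, which is $\nu$-null by the Borel–Cantelli lemma. Since $\nu\ne0$, we conclude that $\psi_c\ne\nu$.

Finally, $\operatorname{diam}S(b)>0=2\|\nu_s\|$. □
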